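# On the Exact Price of Regression in Conditional Independence Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence (CI) of $A$ and $B$ given a continuous $C$ can be tested when the law of $A$ given $C$ is known, and cannot be tested when that law is unrestricted. We determine what happens in between, when it is one of $e^D$ candidates. For every alternative $Q$ and every $D\ge1$, we find the worst-case sample complexity up to factors depending only on the level and the target power. As $D\to\infty$, it is $(1+o(1))\,D/W(Q)$, where $W$ is Wyner's common information between $A$ and $B$ given $C$. At this threshold the best power jumps from the level to one. No smoothness, density or parametric assumption is needed. A single finite-sample valid kernel test attains the threshold for all $Q$ at once. It minimizes a KCI-type statistic over the candidate regressions, using a conditioning kernel that also takes the candidate's own prediction as an input. We also find the exact value of unpaired training data.

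## 1 Introduction

Deciding whether $A\perp B\mid C$ is a basic step in causal discovery, variable selection and fairness auditing. For continuous $C$, two extremes are well understood. If nothing is assumed, no valid test has power above its level (Shah and Peters, 2020). If the law of $A$ given $C$ is known, exact tests are available (Candès et al., 2018). Practitioners work between the two, with a regression model that is large but limited.

He et al. (2025) study this middle ground for the Kernel-based Conditional Independence (KCI) test of Zhang et al. (2011). They trace its false rejections to errors in the estimated conditional mean embeddings, and see more of them when both regressions use the same features of $C$. They also find that tuning the conditioning kernel for power steers it toward those errors. Their analysis concerns one family of tests. It leaves open how much of the difficulty *every* test must face, and how to build a test that faces no more than that.

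Other work falls into three groups. The first sharpens the qualitative boundary of testability (Boeken et al., 2026; Sutherland, 2026). The second shows that particular tests are approximately valid when their regressions are accurate enough (Berrett et al., 2020; Bergen et al., 2026; Tang and Li, 2026; He and Sutherland, 2026). The third finds minimax rates for discrete data (Canonne et al., 2018), smooth laws (Neykov et al., 2021; Kim et al., 2022), or partially linear models with a black-box regression class (Gu, 2026). None of these gives the sample size needed against a general alternative.

We give that sample size. If the regression model has description length $D$, the worst-case answer is

$$
n^*\sim\frac{D}{W(Q)},\qquad W(Q)=\inf\big\{I(A,B;U\mid C)\;:\;A\perp B\mid (U,C)\big\}.
$$

The reason is that a null can imitate dependence by storing a confounder $U$ in its regression functions. Doing so uses $W(Q)$ nats per observation, and the imitation fails once the model runs out of capacity.

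Section 2 introduces $W$ and relates it to KCI. Section 3 gives the threshold and a finite-sample characterization valid for all $Q$ and $D$. Section 4 constructs a kernel test that attains the threshold without knowing $Q$, and shows that its conditioning kernel is essential. Section 5 treats separate training data. All proofs are in the appendices.

## 2 Measuring How Hard Dependence Is to Imitate

**Setting.** We observe i.i.d. copies of $Z=(A,B,C)$, with each variable in a compact metric space. Every standard Borel space is Borel isomorphic to such a space, so compactness restricts only the statements that involve continuity. For real variables we use $[-\infty,\infty]$.

For a law $Q$, write $Q_C$ for the marginal of $C$ and $q_c$ for the law of $(A,B)$ given $C=c$. Logarithms are natural, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. A test is a Borel function $\psi$ of the data with values in $[0,1]$. Fix a level and a target power, $0<\alpha<\beta<1$.

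**Definition 2.1.** A *mechanism* is a Markov kernel $F$ from the space of $C$ to that of $A$. A *model* $\mathcal F$ is a set of mechanisms. Its null hypothesis is

$$
\mathfrak H_0(\mathcal F)=\{P:\ \operatorname{Law}_P(A\mid B,C)=F(C)\text{ for some }F\in\mathcal F\}.
$$

A test is *valid* for $\mathcal F$ if $P^n\psi\le\alpha$ for all $P\in\mathfrak H_0(\mathcal F)$. Define

$$
\pi_n(Q,D)=\inf_{\substack{|\mathcal F|\le e^D\\ Q_{A\mid C}\in\mathcal F}}\ \sup_{\psi\text{ valid for }\mathcal F}Q^n\psi,
\qquad n^*(Q,D)=\min\{n:\pi_n(Q,D)\ge\beta\}.
$$

The null says that $A\perp B\mid C$ and that the model is correct. The law of $(B,C)$ is unrestricted. The case $D=0$ is the model-X setting, while a model with $p$ parameters of $b$ bits each has $D\le pb\log2$. Infinite models appear in Section 4.

**Common information.** The following quantity is due to Wyner (1975), and its conditional form to Lapidoth and Wigger (2016).

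**Definition 2.2.** A standard Borel random variable $U$, coupled with $Z\sim Q$, is *admissible* if $A\perp B\mid(U,C)$. The *common information* $W(Q)\in[0,\infty]$ is the infimum of $I(A,B;U\mid C)$ over admissible $U$.

**Connection to KCI.** Take kernels bounded by one, with measurable feature maps $\phi_A,\phi_B,\phi_C$ into separable Hilbert spaces. Let $\mathfrak C(c)$ be the cross-covariance operator of $\phi_A(A)$ and $\phi_B(B)$ given $C=c$. Set

$$
\mathrm{KCI}=\big\|\mathbb E[\mathfrak C(C)\otimes\phi_C(C)]\big\|_{\rm HS}^2,
\qquad \Gamma(Q)=\mathbb E\|\mathfrak C(C)\|_{\rm tr},
$$

where $\|\cdot\|_{\rm tr}$ is the trace norm.

The running example of He et al. (2025) has the form

$$
A=f_A(C)+\tau r_A,\qquad B=f_B(C)+\tau r_B. \tag{1}
$$

Here $\tau>0$, and given $C$ the residuals are standard bivariate normal with correlation $\gamma(C)$, where $|\gamma(C)|<1$ almost surely.

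**Proposition 2.3.** For every $Q$,

$$
W(Q)\ge I(A;B\mid C)\qquad\text{and}\qquad 2W(Q)\ge\Gamma(Q)\ge\sqrt{\mathrm{KCI}}.
$$

In example (1), $W(Q)=\mathbb E\operatorname{artanh}|\gamma(C)|$.

The proof is in Appendix A. The unconditional Gaussian formula is due to Xu et al. (2016). Huang et al. (2019) relate a local version of common information to a trace norm.

In (1), the conditional mutual information is $-\frac12\mathbb E\log(1-\gamma^2)$. For weak dependence this is about $\frac12\mathbb E\gamma^2$, whereas $W$ is about $\mathbb E|\gamma|$. The ratio of the two is therefore unbounded.

## 3 Quantifying the Hardness of CI Testing

**Sharp threshold.** Our main result locates the point at which testing becomes possible.

**Theorem 3.1.** Let $Q$ be any law with $Q_C$ non-atomic, and let $R>0$. Then

$$
\lim_{n\to\infty}\pi_n(Q,Rn)=
\begin{cases}1&\text{if }R<W(Q),\\ \alpha&\text{if }R>W(Q).\end{cases}
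$$

Consequently $n^*(Q,D)/D\to1/W(Q)$ as $D\to\infty$.

The second case is proved in Appendix B, and the first follows from Theorem 4.1. The last claim follows because $\pi_n(Q,D)$ is nondecreasing in $n$ and nonincreasing in $D$.

The nulls in the lower bound are absolutely continuous with respect to $Q$ and share its $C$-marginal. They also use at most $e^D$ conditional laws for $B$. So assuming densities, or knowing $Q_C$, does not move the threshold. If both conditional laws are modelled, with description lengths $D_A$ and $D_B$, symmetry gives the threshold $\min(D_A,D_B)/W(Q)$.

**Finite samples.** When $D$ is small or the dependence is weak, sampling noise matters too. A null then only needs to imitate some law close to $Q$. Define

$$
\Psi_D(Q)=\inf_{Q':\,Q'_C\ll Q_C}\Big\{H^2(Q,Q')+\frac{W(Q')}{D}\Big\}.
$$

**Theorem 3.2.** There are constants $c_1,c_2>0$, depending only on $\alpha$ and $\beta$, such that for every $Q$ with $Q_C$ non-atomic and every $D\ge1$,

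$$
\frac{c_1}{\Psi_D(Q)}\ \le\ n^*(Q,D)\ \le\ \frac{c_2}{\Psi_D(Q)}.
$$

There are no logarithmic factors, and the constants do not depend on the sample spaces.

**Corollary 3.3.** Under the same conditions, for any kernels bounded by one and some $c_3=c_3(\alpha,\beta)$,

$$
n^*(Q,D)\le c_3\Big(\frac1{\Gamma(Q)^2}+\frac D{\Gamma(Q)}\Big)\le c_3\Big(\frac1{\mathrm{KCI}}+\frac D{\sqrt{\mathrm{KCI}}}\Big).
$$

This order is attained when $(A,B)$ is a pair of correlated fair signs independent of $C$.

Both results are proved in Appendix D. The first term is the familiar cost when the embeddings are known, and the second is the cost of not knowing them. For a partially linear coefficient, Gu (2026) obtains the optimal error $n^{-1/2}+\delta^2$ from a well-specified class with regression error $\delta$. With $\delta^2\approx D/n$, this has the same order as the corollary.

**Shared-index example.** The threshold is attained by a simple explicit model, a version of the shared-coordinate scenario of He et al. (2025).

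Let $Q$ follow (1) with $0<W(Q)<\infty$. Append independent uniform covariates $V_1,V_2,\dots$ to the conditioning variable. For each nonzero $e\in\{0,1\}^d$, let $U_e=\Phi^{-1}(e^\top V_{1:d}\bmod1)$, where $\Phi$ is the normal CDF. Define $P_e$ by (1) with

$$
r_A=\sqrt{|\gamma|}\,U_e+\sqrt{1-|\gamma|}\,\epsilon_A,\qquad
r_B=\operatorname{sign}(\gamma)\sqrt{|\gamma|}\,U_e+\sqrt{1-|\gamma|}\,\epsilon_B, \tag{2}
$$

for independent standard normal $\epsilon_A,\epsilon_B$. Under each $P_e$ we have $A\perp B\mid(C,V)$.

**Corollary 3.4.** Fix $\eta\in(0,1)$, let $d\to\infty$, and put $n_d=d\log2\,/\,\mathbb E\operatorname{artanh}|\gamma(C)|$.

1. If $n\le(1-\eta)n_d$, the Type-I error of any test, averaged over the $P_e$, is within $o(1)$ of its power at $Q$.
2. If $n\ge(1+\eta)n_d$, the test of Section 4 has level $\alpha$ at every $P_e$ and power tending to one at $Q$.

Below the threshold, a test whose power tends to one therefore falsely rejects for almost all indices $e$. The null does not have to be tailored to the test.

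**Relationship to information theory.** Wyner introduced $W$ as the rate of shared randomness needed to simulate a pair of sources. Our lower bounds use his soft-covering idea, in the form developed by Han and Verdú (1993) and Cuff (2013). They place the codebook in the fine structure of $C$, as Shah and Peters do with their hidden variable.

For finite alphabets without conditioning, Yu and Tan (2018) proved a strong converse for simulation in total variation. This is the closest precursor of the first case of Theorem 3.1. Our upper bounds use the change-of-measure method of Tyagi and Watanabe (2020). A similar all-or-nothing transition is known in sparse regression (Reeves et al., 2019).

## 4 An Optimal Conditioning Kernel

The definition of $\pi_n$ allows the test to depend on $Q$. We now attain the threshold with one test that does not.

Let $k_A,k_B,k_C$ be continuous and bounded by one. Assume that they are universal, meaning that each RKHS is dense in the continuous functions. We identify a mechanism $F$ with its conditional mean embedding $\mu(c)=\int\phi_A\,dF(c)$. For measurability, we assume that every member of a model is a pointwise limit of a sequence from one countable subset.

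**The test.** Each candidate $\mu$ gets its own conditioning kernel,

$$
k_C^\mu(c,c')=k_C(c,c')\,\exp\!\big(-\tfrac12\|\mu(c)-\mu(c')\|^2\big). \tag{3}
$$

We use the KCI statistic with only $A$ centred, as in CIRCE (Pogodin et al., 2023):

$$
S_n(\mu)^2=\frac1{n^2}\sum_{i,j=1}^n k_C^\mu(C_i,C_j)\,k_B(B_i,B_j)\,
\big\langle\phi_A(A_i)-\mu(C_i),\ \phi_A(A_j)-\mu(C_j)\big\rangle .
$$

The test rejects when

$$
\inf_{\mu\in\mathcal F}S_n(\mu)>t_n:=\frac{2+\sqrt{8\log(1/\alpha)}}{\sqrt n}. \tag{4}
$$

An *$\varepsilon$-net* of $\mathcal F$ is a set of mechanisms approximating each member of $\mathcal F$ within $\varepsilon$ in the distance $\sup_c\|\mu(c)-\mu'(c)\|$.

**Theorem 4.1.**

1. The test (4) is valid for every model and every $n$. This remains true for any kernels bounded by one that are selected on independent data.
2. Keep the kernels fixed. Suppose $\mathcal F_n$ has an $\varepsilon_n$-net of size at most $e^{Rn}$, where $\varepsilon_n\to0$. Then the power of (4) tends to one against every $Q$ with $W(Q)>R$.

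This section's results are proved in Appendix E. Part 1 shows that selecting the kernel cannot inflate the Type-I error of this test. In part 2, $\varepsilon_n$ may vanish arbitrarily slowly. Only the entropy of the embeddings at coarse resolution matters.

The proof explains the form of (3). If $S_n(\mu)$ is small, then in the sample $A$ behaves as though it were drawn from the predicted law, even given $B$, $C$ and the prediction. So $U=\mu(C)$ behaves like an admissible variable. Choosing one candidate out of $e^{Rn}$ can give $U$ at most $R$ nats of information about each observation, which forces $R\ge W(Q)$.

**The second factor cannot be dropped.** An ordinary conditioning kernel does not suffice in (4), even one designed with knowledge of $Q$.

**Proposition 4.2.** Let $Q_C$ be non-atomic and $R>I(A;B\mid C)$. Replace (3) by any deterministic sequence of kernels on $C$ that are bounded by one and do not depend on $\mu$ or on the model. There are models of size at most $e^{Rn}$, containing $Q_{A\mid C}$, for which the power of (4) at $Q$ is at most $\alpha+o(1)$.

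For weak dependence in (1), the second factor in (3) thus reduces the worst-case sample size from at least about $2D/\mathbb E\gamma^2$ to about $D/\mathbb E|\gamma|$.

**Optimality for a given model.** Theorem 3.1 takes the worst case over models. For each fixed model, however large, the test also misses only what other tests must miss.

**Proposition 4.3.** Fix $\mathcal F$ and $Q$, and suppose the power of (4) at $Q$ does not tend to one. Then, for every $n$, every valid test that is continuous in $(A_1,\dots,A_n)$ has power at most $\alpha$ at $Q$.

The continuity condition is vacuous when $A$ ranges over a finite set.

**Use without a chosen model.** Take nested models with $|\mathcal F_D|\le e^D$ for $D=1,2,\dots$, and let $\widehat D$ index the first one that is not rejected. If CI holds with a mechanism in $\mathcal F_D$, then $\widehat D\le D$ with probability at least $1-\alpha$. Under any $Q$, Theorem 4.1 gives $\Pr(\widehat D>Rn)\to1$ for every $0<R<W(Q)$. So $\widehat D$ is a lower confidence bound on the complexity of any conditionally independent explanation of the data. It grows at least linearly under every alternative.

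**Relationship to calibration tests.** Requiring rejection at every value of a nuisance parameter is classical; see Berger and Boos (1994). Applying a kernel to a model's predictions is the idea behind kernel calibration tests (Widmann et al., 2019). What is new here is that combining these ideas with KCI attains the exact threshold.

## 5 The Value of Training Data

A common response to regression error is to collect more data for the regressions. Suppose that, besides $n$ triples, we have $m_A$ pairs $(A,C)$ and $m_B$ pairs $(B,C)$. All are independent and come from the same law. Define the worst-case optimal power as in Definition 2.1, with tests using all the data.

**Theorem 5.1.** Let $Q_C$ be non-atomic. Let $D\to\infty$ with $(n,m_A,m_B)/D\to(\lambda,\lambda_A,\lambda_B)\in(0,\infty)\times[0,\infty)^2$. Put

$$
W_*=\inf_{U\text{ admissible}}\big\{\lambda I(A,B;U\mid C)+\lambda_AI(A;U\mid C)+\lambda_BI(B;U\mid C)\big\}.
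$$

The worst-case optimal power tends to $\alpha$ if $W_*<1$. It tends to one if $W_*>1$, and a kernel test not depending on $Q$ attains this.

The proof is in Appendix F. Writing $I=I(A;B\mid C)$, two cases are instructive.

- **Data for one regression.** Let $m_B=0$, and let $B$ take $k$ values. Taking $U=B$ for the upper bound gives $\lambda_AI\le W_*\le\lambda_AI+\lambda\log k$. When triples are scarce, about $D/I$ pairs are needed.
- **Data for both regressions.** Let $m_A=m_B=m$. Identity (5) in Appendix A shows that the threshold is $nW+m(W+I)=D$. About $D/(W+I)$ pairs of each kind suffice.

For weak dependence, the second requirement is far smaller. Data on $B$ are valuable even though no model for $B$ is assumed.

## 6 Discussion

He et al. (2025) identify regression as the source of difficulty in CI testing. Our results give its exact worst-case cost: each observation offsets $W(Q)$ nats of uncertainty about the regression. They also show that choosing a conditioning kernel need not trade validity for power, provided the statistic is minimized over the model.

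There are three limitations. First, a particular model can be much easier than the worst one of its size. Second, the power guarantee for (4) is asymptotic for fixed $Q$, while the finite-sample test behind Theorem 3.2 depends on $Q$. Third, the minimization in (4) is generally nonconvex, and an optimizer that stops above the value at the true embedding can lose validity. We make no claim of computational efficiency.

## A Properties of Common Information

For admissible $U$, the chain rule gives $I(A;B\mid C)+I(B;U\mid A,C)=I(B;A,U\mid C)=I(B;U\mid C)$. Adding $I(A;U\mid C)$ yields

$$
I(A,B;U\mid C)+I(A;B\mid C)=I(A;U\mid C)+I(B;U\mid C). \tag{5}
$$

**Proof of Proposition 2.3.** Let $U$ be admissible. By data processing,

$$
I(A;B\mid C)\le I(A;U\mid C)\le I(A,B;U\mid C),
$$

which proves the first claim.

Let $\delta_A=\mathbb E[\phi_A(A)\mid U,C]-\mathbb E[\phi_A(A)\mid C]$, and define $\delta_B$ likewise. Admissibility gives $\mathfrak C(C)=\mathbb E[\delta_A\otimes\delta_B\mid C]$. Pinsker's inequality gives $\mathbb E\|\delta_A\|^2\le2I(A;U\mid C)$, and similarly for $B$. By Cauchy–Schwarz,

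$$
\Gamma(Q)\le\mathbb E\big[\|\delta_A\|\,\|\delta_B\|\big]\le2I(A,B;U\mid C).
$$

Also $\sqrt{\mathrm{KCI}}\le\mathbb E\|\mathfrak C(C)\|_{\rm HS}\le\Gamma(Q)$.

For (1), condition on $C=c$ and suppose $I(r_A,r_B;U)$ is finite. Let $v_A=\mathbb E\operatorname{Var}(r_A\mid U)$, and define $v_B$ likewise. Conditional independence gives

$$
v_A+v_B\le\mathbb E\big(r_A-\operatorname{sign}(\gamma)r_B\big)^2=2(1-|\gamma|),
$$

where $\operatorname{sign}(0)=1$. Since the Gaussian maximizes entropy at a given variance, the conditional entropy of $(r_A,r_B)$ given $U$ is at most

$$
\log\big(2\pi e\sqrt{v_Av_B}\big)\le\log\big(2\pi e(1-|\gamma|)\big).
$$

Their unconditional entropy is $\log(2\pi e\sqrt{1-\gamma^2})$. The difference is at least $\operatorname{artanh}|\gamma|$. The representation (2), with an independent standard normal $U$ in place of $U_e$, attains equality. Averaging over $C$ finishes the proof. ∎

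## B Imitating Dependence

Fix an admissible $U$. Choose a Borel function $u$ such that $(C,u(C,V))$ has the law of $(C,U)$, where $V$ is uniform on $[0,1]$ and independent of $C$. Let $p_{c,v}$ be the law of $(A,B)$ given $C=c$ and $U=u(c,v)$. We may take it to be a product measure for all $(c,v)$. For almost every $c$ it satisfies $\int p_{c,v}\,dv=q_c$.

Consider $k$ observations $(Y_i,C_i)$, where each $Y_i$ is designated to be $(A_i,B_i)$, $A_i$ or $B_i$. Let $p^i_{c,v}$ and $q^i_c$ be the corresponding marginals. Let $I_i$ be the mutual information, given $C$, between $U$ and the variable of type $i$, and assume it is finite. Then

$$
\imath_i(y,c,v)=\log\frac{dp^i_{c,v}}{dq^i_c}(y)
$$

exists almost everywhere. Draw the $(C_i,V_i)$ independently, draw $Y_i\sim p^i_{C_i,V_i}$, and set $\Lambda=\sum_i\imath_i(Y_i,C_i,V_i)$. The summands are independent and integrable, with means $I_i$. Define

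$$
\varepsilon(N,s)=\Pr(\Lambda>s)+\tfrac12\sqrt{e^s/N}.
$$

The next lemma is the standard soft-covering bound. We include the proof because we need it under pairwise independence.

**Lemma B.1.** Let the vectors $(V_{ij})_{i\le k}$, for $j\le N$, be uniform on $[0,1]^k$ and pairwise independent. Let the whole array be independent of $C_{1:k}$. Then

$$
\mathbb E\,\mathrm{TV}\Big(\frac1N\sum_j\bigotimes_ip^i_{C_i,V_{ij}},\ \bigotimes_iq^i_{C_i}\Big)\le\varepsilon(N,s).
$$

**Proof.** Condition on $C_{1:k}$. Let $L_j$ be the density of the $j$th product with respect to $\bigotimes_iq^i_{C_i}$, so that $\mathbb E_VL_j=1$ almost everywhere. Split $L_j=L_j'+L_j''$, where $L'_j=L_j\mathbf 1\{L_j\le e^s\}$.

By pairwise independence,

$$
\mathbb E_V\Big|\frac1N\sum_j(L_j'-\mathbb E_VL_j')\Big|\le\sqrt{\mathbb E_V[(L_1')^2]/N}\le\sqrt{e^s/N}.
$$

The same expression for $L''_j$ is at most $2\,\mathbb E_VL_1''$, which integrates to $2\Pr(\Lambda>s\mid C_{1:k})$. Add the two bounds, halve, and average over $C_{1:k}$. ∎

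Now let $Q_C$ be non-atomic. Partition the space of $C$ into $K$ cells of equal mass, and let $\ell(c)$ be the cell containing $c$. Draw independent uniforms $\xi=(\xi_{j\ell})$. Define $P_j$ by

$$
C\sim Q_C,\qquad (A,B)\mid C\sim p_{C,\,\xi_{j\ell(C)}}.
$$

For each fixed $\xi$, every $P_j$ satisfies CI. If $I(A,B;U\mid C)<\infty$, then $P_j\ll Q$ for almost every $\xi$, by Fubini's theorem.

**Lemma B.2.** Let $\delta(\xi)$ be the total variation distance between the law of the $k$ observations under $Q$ and the uniform mixture of their laws under $P_1,\dots,P_N$. Then $\mathbb E\,\delta(\xi)\le\varepsilon(N,s)+k^2/K$.

**Proof.** The law of $C_{1:k}$ is the same in both experiments. Its entries lie in distinct cells except with probability at most $k^2/K$. Given any such $C_{1:k}$, the variables $V_{ij}=\xi_{j\ell(C_i)}$ are independent uniforms. Apply Lemma B.1. ∎

A valid test rejects a mixture of nulls with probability at most $\alpha$. Take $N=\lfloor e^D\rfloor-1$, and form the model from $Q_{A\mid C}$ and the mechanisms of the $P_j$. Choosing a good $\xi$ and letting $K\to\infty$ shows that

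$$
\text{the worst-case optimal power is at most }\ \alpha+\varepsilon(N,s). \tag{6}
$$

**Proof of Theorem 3.1 for $R>W(Q)$.** Choose an admissible $U$ and a number $R'$ with $I(A,B;U\mid C)<R'<R$. Apply (6) with $D=Rn$ and $s=R'n$. The law of large numbers gives $\varepsilon(N,s)\to0$. The constant test $\psi=\alpha$ gives the matching bound from below. ∎

**Proof of Corollary 3.4.** Distinct nonzero $e,e'\in\{0,1\}^d$ are linearly independent. So every nontrivial Fourier coefficient of $(e^\top V,e'^\top V)\bmod1$ vanishes, and this pair is uniform on $[0,1]^2$.

For part 1, we may assume $n=\lfloor(1-\eta)n_d\rfloor$, since a test can ignore data. Apply Lemma B.1 with the optimal Gaussian $U$, $N=2^d-1$ and $s=(1-\eta/2)d\log2$. The covariates $(C,V)$ have the same law under $Q$ and under every $P_e$. The lemma therefore bounds the total variation distance between the two full experiments, and the bound tends to zero.

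Part 2 is Theorem 4.1 with $R=W(Q)/(1+\eta)$. Appending $V$ does not change $W(Q)$, by Proposition 2.3. ∎

## C Reduction to One Observation

**Lemma C.1.** Consider finitely many samples, indexed by $s$, with sizes $k_s$ and reference laws $Q^{(s)}$. Suppose the joint law of all the data is at most $e^L\bigotimes_s(Q^{(s)})^{k_s}$. Let $J$ be coupled with the data and take at most $e^D$ values. Let $X^s$ be an element of sample $s$, chosen by an independent uniform index. Put

$$
\kappa_s=\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(X^s\mid J)\,\|\,Q^{(s)}\big).
$$

Then

$$
\mathrm{KL}\big(\operatorname{Law}(X^s)\,\|\,Q^{(s)}\big)\le\frac L{k_s}
\qquad\text{and}\qquad\sum_sk_s\kappa_s\le D+L.
$$

**Proof.** Divergence from a product measure is at least the sum of the marginal divergences. By convexity, the terms from sample $s$ sum to at least $k_s$ times the divergence of their average.

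Apply this first to the law of the data, whose divergence is at most $L$. Then apply it to the law of the data given $J$, whose expected divergence is at most $I(J;\text{data})+L\le D+L$. ∎

Let $Y$ stand for $(A,B)$, $A$ or $B$. If $X^s=(Y,C)$ and $Q^{(s)}=Q_{YC}$, the chain rule gives

$$
I(Y;J\mid C)\le\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(Y\mid C,J)\,\|\,Q_{Y\mid C}\big)\le\kappa_s. \tag{7}
$$

Conditional mutual information is not weakly lower semicontinuous in general. The next lemma shows that the bound (7) nevertheless survives the limits we take.

**Lemma C.2.** Suppose $\operatorname{Law}(Y_n,C_n)\to Q_{YC}$ in total variation. Let $J_n$ take finitely many values, and put

$$
\kappa_n=\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(Y_n,C_n\mid J_n)\,\|\,Q_{YC}\big).
$$

Let $U_n$ be a function of $(C_n,J_n)$ with values in a fixed compact metric space. If $\Pi_n=\operatorname{Law}(Y_n,C_n,U_n)$ converges weakly to $\Pi$, then $\Pi_{YC}=Q_{YC}$ and

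$$
I_\Pi(Y;U\mid C)\le\liminf_n\kappa_n.
$$

**Proof.** The claim about the marginal is immediate. Obtain $\Pi'_n$ and $\Pi'$ from $\Pi_n$ and $\Pi$ by keeping $(C,U)$ and redrawing $Y$ from a fixed version of $Q_{Y\mid C}$. Convexity and (7) give $\mathrm{KL}(\Pi_n\|\Pi_n')\le\kappa_n$. By definition, $\mathrm{KL}(\Pi\|\Pi')=I_\Pi(Y;U\mid C)$.

We claim that $\Pi_n'\to\Pi'$ weakly. For continuous $f(y)$ and $v(c,u)$, we have $\Pi'_n(fv)=\Pi_n(\bar fv)$, where $\bar f(c)=\int f\,dQ_{Y\mid C=c}$. Choose a continuous $g$ with $\|\bar f-g\|_{L^1(Q_C)}\le\eta$. The $C$-marginals converge in total variation, so $\limsup_n\Pi_n|\bar f-g|\le\eta$. Also $\Pi_n(gv)\to\Pi(gv)$. Letting $\eta\to0$ gives $\Pi'_n(fv)\to\Pi'(fv)$, and Stone–Weierstrass proves the claim.

On a Polish space, KL divergence is jointly lower semicontinuous under weak convergence (Posner, 1975). The result follows. ∎

## D Finite-Sample Characterization

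### D.1 Upper bound in Theorem 3.2

Put $\theta=\frac12\min(\alpha,1-\beta)$ and $L=\log(1/\theta)$. Suppose that for some model $\{F_j\}$ of size at most $e^D$, no valid test has power at least $\beta$ at $Q$. We show that

$$
\Psi_D(Q)\le(6L+2)/n. \tag{8}
$$

Taking a conditionally independent $Q'$ shows that $\Psi_D\le2$. So (8) gives $n^*\le(6L+2)/\Psi_D+1\le(6L+4)/\Psi_D$.

*Step 1: find a mixture that overlaps the alternative.* Write $y=(b_{1:n},c_{1:n})$ and $\nu=Q_{BC}^n$. Let $\mathcal K$ be the convex set of laws

$$
M(dy,da_{1:n})=\nu(dy)\sum_jr_j(y)\prod_iF_j(da_i\mid c_i),
\qquad r_j\ge0,\quad\sum_j\int r_j\,d\nu=1.
$$

These laws and $Q^n$ are dominated by one finite measure. The Le Cam–Kraft minimax theorem (Kraft, 1955) states, for such a convex set, that

$$
\inf_\psi\sup_{M\in\mathcal K}\{M\psi+Q^n(1-\psi)\}=\sup_{M\in\mathcal K}\|M\wedge Q^n\|,
$$

where the norm denotes total mass.

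If the right side were at most $\theta$, some $\psi$ would have $Q^n\psi\ge\beta$ and $M\psi\le\alpha$ for all $M\in\mathcal K$. Varying the $r_j$ shows that, for $\nu$-almost every $y$, its conditional rejection probability is at most $\alpha$ under every $F_j$. Set $\psi=0$ on the exceptional Borel set of $y$. This leaves the power unchanged and makes the test valid for every law of $(B,C)$, a contradiction.

Hence some $M\in\mathcal K$ has $\|M\wedge Q^n\|>\theta$.

*Step 2: change measure.* Let $\bar M$ be the joint law of the data and the mixture index $J$ under $M$. Reweight $\bar M$ by $d(M\wedge Q^n)/dM$ and normalize. The resulting law $\tilde P$ satisfies $\tilde P\le e^L\bar M$, and its data marginal is at most $e^LQ^n$.

Under $\tilde P$, let $(A,B,C)$ be a uniformly chosen observation, with law $\tilde Q$. Lemma C.1 and (7) give

$$
\mathrm{KL}(\tilde Q\|Q)\le\frac Ln,\qquad I(A,B;J\mid C)\le\frac{D+L}n. \tag{9}
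$$

Also $\mathrm{KL}(\tilde P\|\bar M)\le L$. Given $(J,B_{1:n},C_{1:n})$, the law of $A_{1:n}$ under $\bar M$ is a product. The chain rule therefore gives

$$
\sum_i\mathbb E\,\mathrm{KL}\big(\operatorname{Law}_{\tilde P}(A_i\mid J,B_{1:n},C_{1:n})\,\|\,F_J(C_i)\big)\le L.
$$

By convexity,

$$
I(A;B\mid J,C)\le\mathbb E\,\mathrm{KL}\big(\operatorname{Law}_{\tilde P}(A\mid J,B,C)\,\|\,F_J(C)\big)\le\frac Ln. \tag{10}
$$

*Step 3: make the independence exact.* Keep $(J,B,C)$, and draw $A'$ from $\operatorname{Law}(A\mid J,C)$, conditionally independently of $B$. Let $Q'$ be the law of $(A',B,C)$. Then $Q'_C=\tilde Q_C\ll Q_C$.

Data processing and (10) give $\mathrm{KL}(\tilde Q\|Q')\le L/n$. Since $H^2\le\mathrm{KL}$, the triangle inequality and (9) give $H^2(Q,Q')\le4L/n$.

The index $J$ is admissible for $Q'$, and $(A',J,C)$ has the same law as $(A,J,C)$. By (5) and (9),

$$
W(Q')\le I(A;J\mid C)+I(B;J\mid C)\le2(D+L)/n.
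$$

Since $D\ge1$, these two bounds give (8). ∎

### D.2 Lower bound in Theorem 3.2

Suppose $n\Psi_D(Q)<c_1$. Choose $Q'$ with $Q'_C\ll Q_C$, and a variable $U$ admissible for $Q'$, such that

$$
nH^2(Q,Q')\le c_1,\qquad nI_{Q'}(A,B;U\mid C)\le c_1D.
$$

Then $Q'_C$ is non-atomic, and $\mathrm{TV}(Q^n,Q'^n)\le\sqrt{c_1}$. We approximate $Q'^n$ by nulls in two ways, each time adding $Q_{A\mid C}$ to the model.

First use the single null $Q'_{BC}\otimes Q'_{A\mid C}$, so that the model has at most $2\le e^D$ members. The divergence of $Q'$ from this null is $I_{Q'}(A;B\mid C)\le c_1D/n$. By Pinsker's inequality, the $n$-sample total variation distance is at most $\sqrt{c_1D/2}$.

Alternatively, apply Lemma B.2 to $Q'$, with $N=\lfloor e^D\rfloor-1\ge e^D/3$ and $s=D/2$. Since $\mathbb Ee^{-\Lambda}\le1$, the negative part of $\Lambda$ has mean at most one. Hence $\mathbb E\Lambda_+\le c_1D+1$, and Markov's inequality gives

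$$
\varepsilon(N,D/2)\le2c_1+2/D+e^{-D/4}.
$$

Combining the two constructions,

$$
\pi_n(Q,D)\le\alpha+\sqrt{c_1}+\min\big\{\sqrt{c_1D/2},\ 2c_1+2/D+e^{-D/4}\big\}.
$$

Choose $D_0$ with $2/D_0+e^{-D_0/4}\le(\beta-\alpha)/2$. Use the first entry of the minimum for $D\le D_0$ and the second for $D>D_0$. For sufficiently small $c_1=c_1(\alpha,\beta)$, the right side is below $\beta$ for all $D\ge1$. Thus $n^*\ge c_1/\Psi_D(Q)$. ∎

### D.3 Proof of Corollary 3.3

The cross-covariance under a law $q$ is $q(\phi_A\otimes\phi_B)-q\phi_A\otimes q\phi_B$. It has trace norm at most one, and it is 3-Lipschitz in $q$ for the $L^1$ distance. Also

$$
\int\|q_c-q'_c\|_1\,dQ_C\le\|Q-Q'\|_1+\|Q_C-Q'_C\|_1\le2\|Q-Q'\|_1 .
$$

Therefore $|\Gamma(Q)-\Gamma(Q')|\le7\|Q-Q'\|_1\le14H(Q,Q')$.

For each $Q'$, either $H(Q,Q')\ge\Gamma(Q)/28$ or $\Gamma(Q')\ge\Gamma(Q)/2$. In the second case, Proposition 2.3 gives $W(Q')\ge\Gamma(Q)/4$. Hence

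$$
\Psi_D(Q)\ge\min\{\Gamma(Q)^2/784,\ \Gamma(Q)/(4D)\},
$$

and Theorem 3.2 gives the bound.

For fair signs with correlation $\rho>0$, linear kernels on $A$ and $B$ and a constant kernel on $C$ give $\Gamma=\sqrt{\mathrm{KCI}}=\rho$. Take a fair sign $U$ with $\mathbb E[A\mid U]=\mathbb E[B\mid U]=\sqrt\rho\,U$. Then (5) and $\mathrm{KL}\le\chi^2$ give $W\le2\rho$. The squared Hellinger distance to independent signs is at most $\rho^2$. So $\Psi_D\le\min(\rho^2,2\rho/D)$, and Theorem 3.2 gives the matching lower bound. ∎

## E Analysis of the Kernel Test

Let $\mathcal U$ be the set of mean embeddings of laws of $A$. The embedding map is continuous and injective on a compact set. So $\mathcal U$ is compact, and each $u\in\mathcal U$ determines a law $p_u$ continuously.

On a compact subset of a separable Hilbert space, the kernel $\exp(-\frac12\|u-u'\|^2)$ is universal (Christmann and Steinwart, 2010, Theorem 2.2). Let $\phi_U$ be its feature map on $\mathcal U$. It is 1-Lipschitz, because $2(1-e^{-x/2})\le x$. Define

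$$
h(a,b,c,u)=(\phi_A(a)-u)\otimes\phi_B(b)\otimes\phi_C(c)\otimes\phi_U(u).
$$

Then $\|h\|\le2$, $h$ is 3-Lipschitz in $u$, and

$$
S_n(\mu)=\Big\|\frac1n\sum_ih(Z_i,\mu(C_i))\Big\|.
$$

### E.1 Proof of Theorem 4.1

*Validity.* Consider the average of $n$ independent centred Hilbert-space vectors, each of norm at most 2. Its expected norm is at most $2/\sqrt n$, and changing one vector changes its norm by at most $4/n$. McDiarmid's inequality gives

$$
\Pr(\|\text{average}\|>t_n)\le\alpha. \tag{11}
$$

Under the null with true embedding $\mu$, the vectors $h(Z_i,\mu(C_i))$ are centred. The infimum in (4) is at most $S_n(\mu)$, so the test is valid. For kernels selected on independent data, condition on those data.

*Power.* Suppose that along a subsequence the test accepts with $Q^n$-probability at least $e^{-L}$, for a fixed $L$. We show that $W(Q)\le R$.

Let $(\mu_j)$ be the net, and let $J$ be the first minimizer of $S_n(\mu_j)$. On acceptance, $S_n(\mu_J)\le t_n+3\varepsilon_n$. Condition on acceptance, so that the law of the data is at most $e^LQ^n$. Let $T$ be an independent uniform index, and let $\Pi_n$ be the law of $(Z_T,\mu_J(C_T))$. By Jensen's inequality,

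$$
\Big\|\int h\,d\Pi_n\Big\|\le t_n+3\varepsilon_n\to0. \tag{12}
$$

By compactness, pass to a further subsequence with $\Pi_n\to\Pi$ weakly. Lemma C.1, Pinsker's inequality and Lemma C.2 show that

$$
\Pi_{ABC}=Q,\qquad I_\Pi(A,B;U\mid C)\le R. \tag{13}
$$

Pair (12) with $f\otimes g\otimes w\otimes v$, for functions in the four RKHSs, and take the limit:

$$
\mathbb E_\Pi\Big[\Big(f(A)-\int f\,dp_U\Big)\,g(B)\,w(C)\,v(U)\Big]=0.
$$

By universality, this holds for all continuous $f,g,w,v$. Such products determine finite signed measures, so $\operatorname{Law}_\Pi(A\mid B,C,U)=p_U$. In particular, $U$ is admissible for $Q$. By (13), $W(Q)\le R$. ∎

### E.2 Proof of Proposition 4.2

Use the construction of Lemma B.2 with $U=A$, $Y_i=B_i$, $N=\lfloor e^{Rn}\rfloor-1$ and $K=n^3$. The mechanism of $P_j$ is then a point mass at some $a_j(c)$. Let the model consist of these mechanisms and $Q_{A\mid C}$. Since $I(B;U\mid C)=I(A;B\mid C)<R$, we have $\mathbb E\,\delta(\xi)\to0$.

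Consider an auxiliary experiment. Draw $\xi$ and a uniform index $J$. Draw $(A_i',B_i,C_i)$ i.i.d. from $P_J$, and then draw each $A_i$ from $Q_{A\mid B,C}$ at $(B_i,C_i)$. Given $\xi$, the law of $(A_i,B_i,C_i)_{i\le n}$ is within $\delta(\xi)$ of $Q^n$ in total variation.

Since $A_i'=a_J(C_i)$, the modified statistic at candidate $J$ is

$$
\Big\|\frac1n\sum_i\big(\phi_A(A_i)-\phi_A(A_i')\big)\otimes\phi_B(B_i)\otimes\phi_C(C_i)\Big\|,
$$

where $\phi_C$ now belongs to the replacement kernel.

After averaging over $\xi$, the law of $(A'_i,B_i,C_i)_{i\le n}$ is within $n^2/K=1/n$ of $Q^n$. If it were exactly $Q^n$, the summands would be independent and centred, with norm at most 2. By (11), the displayed statistic exceeds $t_n$ with probability at most $\alpha+1/n$.

The power at $Q$, averaged over $\xi$, is therefore at most $\alpha+1/n+\mathbb E\,\delta(\xi)$. Some value of $\xi$ satisfies the same bound. ∎

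### E.3 Proof of Proposition 4.3

Along a sequence of sample sizes $k\to\infty$, the acceptance event $E_k$ has probability at least some $\theta>0$. On $E_k$, let $\hat F$ be the first mechanism in the countable dense subset with $S_k\le2t_k$. Let $\hat P_k$ draw $(B,C)$ from the empirical law, and then draw $A\sim\hat F(C)$. This law belongs to $\mathfrak H_0(\mathcal F)$.

For continuous $f,g,w$, the empirical mean of $f(A)g(B)w(C)$ differs from its mean under $\hat P_k$ by

$$
\frac1k\sum_i\Big(f(A_i)-\int f\,d\hat F(C_i)\Big)g(B_i)w(C_i).
$$

Approximate $f,g,w$, and the constant function 1 on $\mathcal U$, uniformly by RKHS functions. For each $\eta>0$, this bounds the absolute difference by $\eta+O_\eta(t_k)$. By the law of large numbers, $\hat P_k(fgw)\to Q(fgw)$ in probability given $E_k$. For fixed $n$, bounded convergence and Stone–Weierstrass then give

$$
M_k:=\mathbb E[\hat P_k^{\,n}\mid E_k]\to Q^n\quad\text{weakly}.
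$$

Under $M_k$, the variable $y=(b_{1:n},c_{1:n})$ consists of $n$ draws with replacement from the conditioned sample. Its law is thus at most $Q_{BC}^n/\theta$ plus a measure of mass at most $n^2/k$.

Let $\psi$ be valid and continuous in $a_{1:n}$. The map $y\mapsto\psi(\cdot,y)$ is bounded and Borel, with values in a separable Banach space of continuous functions. By density of continuous maps in $L^1$, there is a jointly continuous $\psi'$ with values in $[0,1]$ such that

$$
\int\sup_{a_{1:n}}|\psi-\psi'|\,dQ_{BC}^n\le\eta.
$$

Since $M_k\psi\le\alpha$,

$$
Q^n\psi\le\eta+\lim_kM_k\psi'\le\eta+\alpha+\eta/\theta.
$$

Let $\eta\to0$. ∎

## F Proof of Theorem 5.1

*The case $W_*<1$.* Choose an admissible $U$ whose weighted information sum is some $w<1$. Since $\lambda>0$, all three informations are finite. Apply (6) to all $n+m_A+m_B$ observations. By the law of large numbers, $\Lambda/D\to w$ in probability. With $s=(1+w)D/2$, we obtain $\varepsilon(N,s)\to0$.

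*The case $W_*>1$.* Discard any sample of pairs whose limiting ratio is zero, and omit its terms below. Let $\Delta_A(\mu)$ be the norm of the difference between two empirical means of

$$
\phi_A(A)\otimes\phi_C(C)\otimes\phi_U(\mu(C)),
$$

one over the triples and one over the $(A,C)$ pairs. Define $\Delta_B(\mu)$ likewise. Reject when

$$
\min_{\mu\in\mathcal F}\big\{S_n(\mu)^2+\Delta_A(\mu)^2+\Delta_B(\mu)^2\big\}>\frac1\alpha\Big(\frac6n+\frac1{m_A}+\frac1{m_B}\Big).
$$

At the true embedding, the three terms have null means at most $4/n$, $1/n+1/m_A$ and $1/n+1/m_B$. Markov's inequality gives validity.

Suppose that, along some sequence of models, the test accepts under $Q$ with probability at least $e^{-L}$. Condition on acceptance, and let $J$ be the first minimizing candidate. Choose a uniform observation from each sample and attach $U=\mu_J(C)$ to it. Along a subsequence, the three resulting laws converge weakly to $\Pi$, $\Pi^A$ and $\Pi^B$.

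The rejection threshold tends to zero. As in Appendix E.1, $\Pi_{ABC}=Q$ and $U$ is admissible under $\Pi$. Jensen's inequality and universality, applied to $\Delta_A$ and $\Delta_B$, give $\Pi^A=\Pi_{ACU}$ and $\Pi^B=\Pi_{BCU}$.

Apply Lemma C.1 to the three samples together, and Lemma C.2 to each limit. This yields

$$
\lambda I_\Pi(A,B;U\mid C)+\lambda_AI_\Pi(A;U\mid C)+\lambda_BI_\Pi(B;U\mid C)\le\lim\frac{D+L}D=1,
$$

which contradicts $W_*>1$. ∎
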